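\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Stationary Grid Priors and the Square-Root Limit of Parallel Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast undamped parallel Gaussian belief propagation (GaBP) on $K$ samples of a periodic function can be made by the choice of a stationary grid prior.
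The known lower bound, $\Omega(K)$ rounds, requires a prior of fixed range and ignores its smoothness.
We show that, on every circulant model that does not couple antipodal samples, the relaxation time is at least a constant times the square root of the ratio of the mean to the smallest eigenvalue of the precision.
For one Gauss-Markov function of order $p$ in white noise, this is $\Omega(K^p)$.
For $p\ge2$, the bound extends to multi-user point observations if the precision messages of the prior converge at a grid-independent rate.
The exponent is optimal, as we construct fixed-range priors with relaxation time $O(K^p)$ for any channel and noise level, once the grid is fine enough, without assuming walk-summability.
Finally, we exhibit a continuous stationary covariance whose exact samples need at most $\sqrt K\log^2K$ rounds on infinitely many grids, so the linear bound fails without a fixed range.
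\end{abstract}

\section{Introduction}\label{sec:intro}
Gaussian belief propagation (GaBP)~\cite{WF,MJW} estimates a Gaussian vector by local messages, and is commonly applied to an unknown function by giving each of $K$ grid samples its own node.

Ranasinghe and Abreu~\cite{RA} recently compared this \emph{grid GaBP} with a functional version, which has one node per function and, on walk-summable models, a rate guarantee that does not depend on $K$.
For finitely many point observations, and prior factors that span a fixed number of grid steps, they showed that grid GaBP needs $\Omega(K)$ rounds under any schedule~\cite[Thm.~2]{RA}.
Their argument counts only the distance that information must travel.
It gives the same order for rough and smooth priors, and says nothing about dense ones, such as the bandlimited prior of their simulations, where the exact grid prior led to divergence and a fitted one to additional bit errors.
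How fast can grid GaBP be if the grid prior is chosen as well as possible?

Convergence of GaBP has been restored by changing the algorithm, through diagonal loading with an outer loop~\cite{JBD} or reweighting~\cite{RuT}.
Rebeschini and Tatikonda~\cite{ReT} showed that reweighted message passing for consensus acts as a momentum method~\cite{Polyak,Nesterov} and gains a square root over diffusion, as consensus propagation does on cycles~\cite{MVR}.
Square-root lower bounds are classical for iterations that are polynomials in the system matrix~\cite{NY}, which include message passing on regular graphs with equal weights~\cite{BBG}, but not GaBP with unequal couplings.
On a circulant model, the latter is a recursion whose memory $m$ grows with the number of distinct couplings, and, for such recursions, the root-location method of~\cite{ASS}, which we also follow, yields only the $m$-th root of the condition number.
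The fixed-point analyses of~\cite{CH,Wat} do not address refinement.
To our knowledge, the best rate over the discretizations of a smooth prior was not known.

We determine this rate for stationary grid priors on the circle, under the undamped parallel schedule, in terms of the relaxation time (Section~\ref{sec:model}).
From a transfer function of GaBP (Section~\ref{sec:tf}), we derive a \emph{square-root limit}, which is $\Omega(K^p)$ for priors of order $p$.
It holds for one function in white noise and, if $p\ge2$ and the precision messages have a stability margin, for multi-user point observations.
We then construct \emph{tuned} priors of fixed range that attain it on fine grids, with no change to the algorithm (Section~\ref{sec:main}).
With dense priors, the same tuning makes the number of rounds sublinear in $K$ (Section~\ref{sec:ex}).

\noindent\emph{Notation:} $|\mathbf A|_1\triangleq\sum_{i,j}|A_{ij}|$; $\rho(\cdot)$ denotes the spectral radius; $c$ is a positive constant that may change between occurrences; and $\asymp$ is equality up to constant factors.
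Circulant matrices are real and symmetric, with entry $A_n$ at lag $n$ and eigenvalues $\hat A(\omega_k)$ at the grid frequencies $\omega_k\triangleq2\pi k/K$, where $-K/2<n,k\le K/2$.
Sums over $n$ exclude $n=0$.

\section{Grid Priors and Grid GaBP}\label{sec:model}
Let $I$ independent zero-mean Gaussian functions on $\mathbb R/\mathbb Z$ share the continuous covariance $C(t)=\sum_{k\in\mathbb Z}f_k\cos(2\pi kt)$, with $f_k=f_{-k}\ge0$.
A \emph{grid prior} is a positive definite circulant matrix $\bL$, used as the precision of the values of each function at the multiples of $1/K$.
Its spectrum is $\tilde f_k\triangleq1/(K\hat\Lambda(\omega_k))$, and it is \emph{exact} if $\bL^{-1}$ is the sampled covariance.

\begin{definition}[Stencil of order $p$]\label{def:st}
A Gauss-Markov prior of order $p$ has $f_k=1/\Pi(2\pi k)$, where $\Pi$ is an even polynomial of degree $2p$ that is positive on $\mathbb R$.
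A \emph{stencil} for it is a sequence of grid priors, one for each large $K$, such that $\Lambda_n=0$ for $|n|$ above a fixed range $\kappa$, $\tilde f_k\to f_k$ for every $k$, and $\tilde f_k\asymp f_k$ uniformly in $k$ and $K$.
\end{definition}

The covariance of a stencil thus converges uniformly to $C$, and $\tr\bL=\frac1K\sum_k1/\tilde f_k\asymp K^{2p}$.

The observations yield a potential $\bh$, a posterior precision
\begin{equation}\label{eq:J}
\bJ=\bI_I\otimes\bL+\bQ,\qquad \bQ\succeq0,\quad|\bQ|_1\le q,
\end{equation}
and a posterior mean $\bx^\star\triangleq\bJ^{-1}\bh$, where $q$ is fixed as $K$ grows.
This covers the point observations of~\cite{RA} for any channel, as observing $\mathbf a_s^\top\bx$ in noise of variance $\eta^2$ adds at most $\|\mathbf a_s\|_1^2/\eta^2$ to $|\bQ|_1$.
It also covers the \emph{white-noise model}, by which we mean $I=1$ and $\bQ=\bI/(K\eta^2)$.

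With $i$ and $j$ indexing samples, each round of grid GaBP updates all precision and potential messages by
\begin{equation}\label{eq:bp}
W_{i\to j}=g_{ij}J_{ij},\quad
\xi_{i\to j}=g_{ij}\big(h_i+\textstyle\sum_{j'\ne j}\xi_{j'\to i}\big),
\end{equation}
where $g_{ij}\triangleq-J_{ij}/J_{i\setminus j}$ and $J_{i\setminus j}\triangleq J_{ii}+\sum_{j'\ne j}W_{j'\to i}$.
The belief of sample $i$ has precision $P_i\triangleq J_{ii}+\sum_jW_{j\to i}$ and mean $\hat x_i\triangleq(h_i+\sum_j\xi_{j\to i})/P_i$.
We say that the precision messages \emph{converge} if, started from zero, they keep every $J_{i\setminus j}$ positive and tend to a limit with all $P_i>0$.
Unless stated otherwise, $g_{ij}$ and $P_i$ denote limiting values, and $\bB$ is the matrix of the resulting linear update of the potentials.

\begin{definition}[Relaxation time]\label{def:T}
The \emph{relaxation time} is $T\triangleq1/(1-\rho(\bB))$ if the precision messages converge and $\rho(\bB)<1$, and $T\triangleq\infty$ otherwise.
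Grid GaBP \emph{settles} in $L$ rounds if, from zero messages, $\|\hat\bx^{(\ell)}-\bx^\star\|_\infty\le\|\bh\|_1/K$ for all $\bh$ and all rounds $\ell\ge L$.
\end{definition}

Thus, $T$ measures the asymptotic number of rounds per digit of accuracy, for the worst initial potentials.

\section{The Transfer Function of Grid GaBP}\label{sec:tf}
\subsection{From Messages to Samples}
Let $\theta_{ij}\triangleq g_{ij}g_{ji}$, so that $P_i=J_{i\setminus j}(1-\theta_{ij})$ and $0\le\theta_{ij}<1$.
For complex $u$ with $|u|^2\theta_{ij}<1$ on all edges, consider the system $\bxi=u\bB\bxi+\mathbf d$, and put $v_i\triangleq\sum_j\xi_{j\to i}/P_i$.
Its rows read $\xi_{i\to j}=ug_{ij}(P_iv_i-\xi_{j\to i})+d_{i\to j}$, and solving the two rows of each edge gives
\begin{equation}\label{eq:elim}
\xi_{j\to i}=d'_{j\to i}-\frac{uJ_{ij}(1-\theta_{ij})v_j+u^2\theta_{ij}P_iv_i}{1-u^2\theta_{ij}},
\end{equation}
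with $d'_{j\to i}\triangleq(d_{j\to i}-ug_{ji}d_{i\to j})/(1-u^2\theta_{ij})$.
Summing over $j$ shows that the system is equivalent to equation~\eqref{eq:elim} together with $[\bH(u)\bv]_i=\sum_jd'_{j\to i}$, where
\begin{equation}\label{eq:H}
\begin{aligned}
H_{ii}(u)&\triangleq P_i\Big(1+\sum\nolimits_j\frac{u^2\theta_{ij}}{1-u^2\theta_{ij}}\Big),\\
H_{ij}(u)&\triangleq uJ_{ij}\,\frac{1-\theta_{ij}}{1-u^2\theta_{ij}},\qquad i\ne j.
\end{aligned}
\end{equation}

In particular, $1/u$ is an eigenvalue of $\bB$ if and only if $\det\bH(u)=0$, which is a form of the weighted Ihara-Bass formula~\cite{WaF,CH}.
Moreover, $\bH(1)=\bJ$.
If the precision messages are held at their limit and the potentials start from zero, the same elimination gives, wherever the series converges,
\begin{equation}\label{eq:gf}
(1-u)\,\bH(u)\textstyle\sum_{\ell\ge0}u^\ell\hat\bx^{(\ell)}=\bh.
\end{equation}

\subsection{From Samples to Frequencies}
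If $\bJ$ is circulant, symmetry gives $P_i=P$ and $g_{i,i+n}=g_n=g_{-n}$, with $|g_n|<1$ and
\begin{equation}\label{eq:fp}
J_n=-\frac{Pg_n}{1-g_n^2},\qquad J_0=P+\sum\nolimits_n\frac{Pg_n^2}{1-g_n^2}.
\end{equation}
Conversely, any such pair $(P,g)$ defines a circulant matrix with the fixed point $W_{i\to i+n}=-Pg_n^2/(1-g_n^2)$.
The eigenvalues of $\bH(u)/(uP)$ are the values at the grid frequencies of
\begin{equation}\label{eq:phi}
\phi(u,\omega)\triangleq\frac1u+\sum\nolimits_n\frac{ug_n^2-g_n\cos n\omega}{1-u^2g_n^2}.
\end{equation}

To expand $\phi$ in $z\triangleq1-u$, let $s(g)\triangleq g/(1+g)$ and
\[
\langle F\rangle\triangleq\textstyle\sum_n\big(\frac{1+\cos n\omega}2F(g_n)+\frac{1-\cos n\omega}2F(-g_n)\big).
\]
Partial fractions give $\phi=1/(1-z)-\langle s/(1-zs)\rangle$, so
\begin{equation}\label{eq:exp}
\phi=\lambda+\gamma z+\psi(z)z^2,\quad
\psi(z)\triangleq\frac1{1-z}-\Big\langle\frac{s^3}{1-zs}\Big\rangle,
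\end{equation}
with $\lambda\triangleq1-\langle s\rangle=\hat J(\omega)/P$ and $\gamma\triangleq1-\langle s^2\rangle$, or, explicitly,
\begin{equation}\label{eq:lg}
\begin{aligned}
\lambda(\omega)&=1-\sum\nolimits_ns(g_n)+\sum\nolimits_n\frac{g_n(1-\cos n\omega)}{1-g_n^2},\\
\gamma(\omega)&=1-\sum\nolimits_ns(g_n)^2-\sum\nolimits_n\frac{2g_n^3(1-\cos n\omega)}{(1-g_n^2)^2}.
\end{aligned}
\end{equation}

A slow mode thus behaves like an oscillator with stiffness $\lambda$, friction $\gamma$ and mass $\psi_0\triangleq\psi(0)$.
The friction can be tuned to zero, but the mass cannot, because the precision messages constrain the quantity
\[
\sigma\triangleq\textstyle\sum_ng_n^2/(1+g_n^2).
\]

\begin{lemma}[Positive mass]\label{lem:mass}
Let $\bJ$ be circulant and positive definite, with convergent precision messages, and let $\nu\triangleq1-\max_n|g_n|$.
Then \textup{1)} $\sigma\le1$ and $P\le J_0\le2P/\nu$;
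\textup{2)} at every grid frequency, $\psi_0\ge\frac34+\langle\max(-s,0)^3\rangle$, and $|\psi(z)-\psi_0|\le5\psi_0|z|/(2\nu)$ for $|z|\le\nu/5$; and
\textup{3)} if $R\triangleq24\lambda/\max(|\gamma|,3\sqrt{\lambda\psi_0})\le\nu/5$, then $\phi$ has a zero with $|z|\le R$.
\end{lemma}

\emph{Proof:} For 1), suppose that $\sigma>1$, so at least three lags are coupled.
Let $d_n$ be the excess of the precision message at a coupled lag over its limit, and $D\triangleq\sum_nd_n$.
One round replaces $d_n$ by $D-d_n$ times a positive factor that tends to $g_n^2$, so all $d_n$ stay positive, and $Y\triangleq\sum_nd_n/(1+g_n^2)$ is replaced by
\begin{equation}\label{eq:Y}
(1+o(1))\big(Y+(\sigma-1)D\big).
\end{equation}
As $D\ge Y$, this contradicts $Y\to0$.
Hence $\sigma\le1$, and equation~\eqref{eq:fp}, with $g_*\triangleq1-\nu$, gives $J_0/P\le1+(1+g_*^2)/(1-g_*^2)\le2/\nu$.

For 2), if $0<g<1$, then $s^3\le\frac14g^2/(1+g^2)$, since $(1+g)^3-4g(1+g^2)=(1-g)(1+3g^2)$.
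Positive values of $s$ therefore contribute at most $\frac14$ to $\langle s^3\rangle$, which proves the first claim and $1+\langle|s|^3\rangle\le\psi_0+\frac12\le\frac53\psi_0$.
The second follows because $|s|\le1/\nu$, so $1/(1-z)$ and $1/(1-zs)$ are within $5|z|/(4\nu)$ of $1$.

For 3), we have $\frac12\psi_0\le|\psi|\le\frac32\psi_0$ on $|z|\le R$.
If $|\gamma|\ge3\sqrt{\lambda\psi_0}$, then, on $|z|=2\lambda/|\gamma|$, the linear term of equation~\eqref{eq:exp} has modulus $2\lambda$, and the other two sum to at most $\frac53\lambda$.
Otherwise, on $|z|=8\sqrt{\lambda/\psi_0}$, the quadratic term has modulus at least $32\lambda$, and the other two sum to at most $25\lambda$.
Rouch\'e's theorem gives a zero in both cases.\hfill$\square$

\subsection{From Priors to Posteriors}
Point observations break the circulant structure, but their total effect on the transfer function is bounded.

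\begin{lemma}[Bounded observations]\label{lem:pert}
Let $\bL$ be given by a pair $(P,g)$ with $\sigma\le1-\mu$ and $\max_n|g_n|\le1-\mu$, where $\mu>0$, and let $\bH_0(u)$ be the matrix~\eqref{eq:H} of $\bI_I\otimes\bL$ at this fixed point.
If $q\le cP$, then the precision messages of the model~\eqref{eq:J} converge geometrically, with ratio $1-\mu/2$, and $|\bH(u)-\bH_0(u)|_1=O(q)$ for $|u|\le1+\mu$.
The constants depend only on $\mu$.
\end{lemma}

\emph{Proof:} Index messages by all ordered pairs of distinct samples, and mark the quantities of $\bI_I\otimes\bL$ by a superscript $0$.
Let $w_{ij}\triangleq1/(1+\theta^0_{ij})\in(\frac12,1]$ and $\|W\|_w\triangleq\sum_{i,j}w_{ij}|W_{i\to j}|$, and let $\Phi$ be the precision update of $\bJ$.
As $J^0_{i\setminus j}\ge P$, $|\Lambda_n|=O(P)$ and $\sum_j\theta^0_{ij}\le2$, there is an $A=A(\mu)\ge1$ with $\|\Phi(W^0)-W^0\|_w\le A\mu q/2$.

The set $\mathcal S\triangleq\{W:\|\max(W^0-W,0)\|_w\le Aq\}$ is closed and convex, and contains $0$ and $W^0$.
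On it, $J_{i\setminus j}\ge J^0_{i\setminus j}-(2A+1)q>0$, so $\Phi$ is monotone, and the weighted sum of the column $j'\to i$ of its Jacobian is
\[
\sum\nolimits_{j\ne j'}w_{ij}\frac{J_{ij}^2}{J_{i\setminus j}^2}\le\sigma-(1-w_{ij'})+O(q/P).
\]
This is at most $(1-\mu/2)w_{ij'}$ for small $q/P$, so $\Phi$ is a contraction on $\mathcal S$.
It maps $\mathcal S$ into itself, since $\Phi(W)\ge\Phi(\min(W,W^0))$, which is within $(1-\mu/2)Aq+A\mu q/2=Aq$ of $W^0$.
The messages thus converge to some $W$ with $\|W-W^0\|_w\le Aq$.

Let $e_i\triangleq|Q_{ii}|+\sum_j|W_{j\to i}-W^0_{j\to i}|$, so $\sum_ie_i=O(q)$.
Both $|P_i-P|$ and $|J_{i\setminus j}-J^0_{i\setminus j}|$ are at most $e_i$.
Hence $P_i>0$ and $P|\theta_{ij}-\theta^0_{ij}|=O(|Q_{ij}|+\theta^0_{ij}(e_i+e_j))$, whose sum over $i$ and $j$ is $O(q)$.
Substitution in equation~\eqref{eq:H}, whose denominators are bounded away from zero for $|u|\le1+\mu$, completes the proof.\hfill$\square$

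By this lemma with $\bQ=0$, and by equation~\eqref{eq:Y} with $D\le2Y$, a stencil has $\sigma$ bounded away from $1$ exactly when its precision messages converge at a grid-independent geometric rate.

\section{The Square-Root Limit}\label{sec:main}
\subsection{Lower Bounds Under Refinement}

\begin{theorem}[Square-root limit]\label{thm:lb}
\textup{1)} There is an absolute $c>0$ such that every positive definite circulant $\bJ$ of order $K$, with $J_{K/2}=0$ if $K$ is even, has $T\ge c\,(J_0/\min_k\hat J(\omega_k))^{1/2}$.
In the white-noise model, every grid prior without such antipodal coupling thus has
\begin{equation}\label{eq:lb}
T\ge c\,\Big(\frac{\tr\bL}{\eta^{-2}+1/\max_k\tilde f_k}\Big)^{1/2},
\end{equation}
which is $\Omega(K^p)$ for every stencil of order $p$.
\textup{2)} Let $p\ge2$, and let the precision messages of a stencil of order $p$ converge without observations, with $\sigma\le1-2\mu$ for a fixed $\mu>0$.
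Then $T=\Omega(K^p)$ for every model~\eqref{eq:J}.
\end{theorem}

\emph{Proof:} For 1), assume $T<\infty$, let $r^2\triangleq\min_k\hat J(\omega_k)/J_0$, and work at the minimizing frequency, where $\lambda\le2r^2/\nu$ by Lemma~\ref{lem:mass}.
For a coupled lag $n$, let $\xi_{i\to i\pm n}=\pm1$ for all $i$, and let all other potentials vanish.
The potentials entering each node sum to zero, so this is an eigenvector of $\bB$ with eigenvalue $g_n$, and $T\ge1/\nu$.

We claim that $\max(|\gamma|,\nu\psi_0)\ge c$.
As $\psi_0\ge\frac34$, only small $\nu$ needs an argument.
The two lags $\pm n$ with $|g_n|=1-\nu$ then contribute $1-O(\nu)$ to $\sigma$, so the others contribute $O(\nu)$ to $\sum_ng_n^2$ and to $\langle s^2\rangle$.
These two lags give a weight of at most $2$ to $g=1-\nu$, where $s^2<\frac14$, and some weight $w$ to $g=\nu-1$, where $s=s_*\triangleq-(1-\nu)/\nu$.
Hence $\gamma\ge\frac12-O(\nu)-ws_*^2$.
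Either $\gamma\ge\frac18$, or $ws_*^2\ge\frac14$ and $\psi_0\ge w|s_*|^3\ge(1-\nu)/(4\nu)$, which proves the claim.

The radius in Lemma~\ref{lem:mass} therefore satisfies $R\le c_1\max(r^2/\nu,r)$, with an absolute $c_1\ge1$.
If $\nu\le5c_1r$, then $T\ge1/(5c_1r)$.
Otherwise, $R\le c_1r\le\nu/5$, so $\det\bH$ has a zero within $c_1r$ of $1$, and $\rho(\bB)\ge1/(1+c_1r)$, i.e., $T\ge1/(c_1r)$.

For 2), let $\phi$ and $P$ belong to the prior alone.
The bound on $\sigma$ gives $\nu\ge\mu$, so $P\asymp K^{2p-1}$, $\lambda(\omega_k)\asymp((1+|k|)/K)^{2p}$, and Lemma~\ref{lem:pert} applies for large $K$.
By Lemma~\ref{lem:mass}, $\phi(\cdot,0)$ has a zero with $|z|<R_0\triangleq MK^{-p}$ if $M$ is a large constant.
We enclose this zero by a circle on which the observations are negligible.

Let $F_k(\zeta)\triangleq\phi(1-R_0\zeta,\omega_k)$ and $N_k\triangleq\max(\lambda,R_0|\gamma|,R_0^2\psi_0)$, evaluated at $\omega_k$.
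On $|\zeta|\le8$, Lemma~\ref{lem:mass} shows that $F_k/N_k$ is within $O(R_0)$ of a quadratic whose largest coefficient has modulus $1$.
One of the circles $|\zeta|=4,6,8$ is at distance at least $1$ from its roots, and on that circle its modulus exceeds an absolute constant.
For large $K$, $F_k$ thus has at most two zeros $\zeta_{k,m}$ inside, and the minimum modulus principle, after dividing them out, gives $|F_k(\zeta)|\ge cN_k\prod_m|\zeta-\zeta_{k,m}|$ for $|\zeta|\le2$.

Let $w_k\triangleq(1+|k|)^{-5/4}/40$.
As $4\sum_kw_k<1$, some $R_1\in[1,2]$ is at distance at least $w_k$ from $|\zeta_{k,m}|$ for all $k$ and $m$.
On $|z|=R_0R_1$, every entry of $u\bH_0(u)^{-1}$ is then bounded by
\begin{equation}\label{eq:ent}
\frac1{KP}\sum_k\frac1{|F_k|}=O\Big(\sum_{k\in\mathbb Z}\frac{(1+|k|)^{5/2}}{M^2+(1+|k|)^{2p}}\Big),
\end{equation}
which tends to $0$ as $M\to\infty$, since $2p-\frac52>1$.
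By Lemma~\ref{lem:pert}, for a large fixed $M$, the absolute row sums of $\bH_0^{-1}(\bH-\bH_0)$ are below $\frac12$ on this circle.
No convex combination of $\bH_0$ and $\bH$ is singular there, so, by the argument principle, their determinants have equally many zeros inside.
Hence $\bB$ has an eigenvalue within $O(K^{-p})$ of $1$.\hfill$\square$

\emph{Remark:} Uniform damping cannot remove the eigenvalue found in 2), as it only moves it closer to $1$.
The slowdown also shows in the estimates.
In the setting of equation~\eqref{eq:gf}, take $u=1-R_0R_1$.
If $\|\bx^\star\|_\infty\ge c\|\bh\|_1$, equation~\eqref{eq:ent} gives $\|\bH(u)^{-1}\bh\|_\infty\le\frac12\|\bx^\star\|_\infty$ for large $M$, and thus $\sum_\ell\|\hat\bx^{(\ell)}-\bx^\star\|_\infty\ge K^p\|\bx^\star\|_\infty/(4M)$.

\subsection{Tuned Grid Priors}
Standard stencils need not come near this limit.
Equation~\eqref{eq:fp} forces $|J_1|/J_0<\frac12$, so second-order priors with rows tending to a multiple of $[1,-4,6,-4,1]$, as in~\cite[Thm.~2]{RA}, have $T=\infty$ on fine grids in the white-noise model.

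We instead start from a chain without friction at $\omega=0$.
Let $\tau\triangleq\sqrt2-1$, and let $g^\circ$ equal $-\tau$ at the lags $\pm1$ and $0$ elsewhere.
As $1-\tau^2=2\tau$, this chain has $\sigma<0.3$ and
\begin{equation}\label{eq:ref}
\begin{gathered}
\lambda^\circ(\omega)=\sqrt2+\cos\omega,\qquad\gamma^\circ(\omega)=\tau(1-\cos\omega),\\
\phi^\circ(u,\omega)=\frac{1+2u\tau\cos\omega+u^2\tau^2}{u(1-u^2\tau^2)},\\
\phi^\circ(u,0)=\frac1\tau+\frac{z^2}{u(1-\tau u)}.
\end{gathered}
\end{equation}
Note that $0\le\gamma^\circ\le2\tau\le2\lambda^\circ$.
Many weak couplings can now reshape $\lambda$ at low frequencies, while barely changing the friction and the mass.

\begin{definition}[Tuned grid prior]\label{def:tuned}
For $0<\delta\le\beta$, a grid prior given by $(P,g)$ is \emph{tuned}, with friction $\delta$ and tolerance $\beta$, if
\begin{itemize}
\item[a)] $\|g-g^\circ\|_2<\beta$;
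\item[b)] at each grid frequency, either $|\lambda-\lambda^\circ|<\beta$, or $|\omega|<\beta$ and $\lambda<\frac52$;
\item[c)] at each grid frequency, $\lambda>\delta^2$ and $\delta/2-\beta\lambda<\gamma<2\delta+3\lambda$; and
\item[d)] $\frac q{KP}\sum_k(\delta+\lambda(\omega_k))^{-1}<\beta$.
\end{itemize}
\end{definition}

\begin{lemma}[Acceleration]\label{lem:acc}
There is an absolute $\beta>0$ for which a tuned grid prior gives $T=O(1/\delta)$, with an absolute constant, in every model~\eqref{eq:J}.
If, in addition, $I$, $1/P$ and $\sum_n|g_n|$ are bounded and $1/\delta\le K^{O(1)}$, grid GaBP settles in $O(\delta^{-1}\log K)$ rounds.
\end{lemma}

\emph{Proof:} We choose small absolute constants $\lambda_1$, $z_0$ and $\beta$, in this order, and show that
\begin{equation}\label{eq:res}
\|\bH(u)^{-1}\|_2=O(P^{-1}\delta^{-3})\quad\text{for }|u|\le1+\delta/48,
\end{equation}
which implies the bound on $T$.
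By b), $\lambda<\frac52$ throughout, so d) gives $q<3\beta P$, and Lemma~\ref{lem:pert} applies with $\mu=\frac12$.
For $|u|\le\frac32$, a lag $n\ne\pm1$ contributes $O(g_n^2)$ to $\phi-\lambda$, so a) gives $u(\phi-\lambda)=u(\phi^\circ-\lambda^\circ)+O(\beta)$.
The two cases of b) then yield, respectively,
\begin{equation}\label{eq:cases}
u\phi=u\phi^\circ+O(\beta),\qquad u\phi=u\lambda+\frac{z^2}{1-\tau u}+O(\beta).
\end{equation}

\emph{1) Away from $u=1$:} The zeros of $u\phi^\circ$ have modulus $1/\tau$.
Those of the second main term are reciprocals of roots of $v^2-(2-\lambda)v+1-\tau\lambda$, the characteristic polynomial of a momentum method.
For $0<\lambda\le\frac52$, its constant term has modulus below $1$, and its values $(1-\tau)\lambda$ and $4-\sqrt2\lambda$ at $v=\pm1$ are positive, so both roots lie in $|v|<1$; for $\lambda=0$, both equal $1$.
By compactness, for small $\beta$, we have $|u\phi|\ge c(z_0)$ whenever $|u|\le1+\beta$ and $|z|\ge z_0$.
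As $\bH_0$ is normal and $\|\bH-\bH_0\|_2=O(\beta P)$, equation~\eqref{eq:res} holds there.

\emph{2) Near $u=1$:} For a complex unit vector $\bv$, expand
\[
f(u)\triangleq\bv^*\bH(u)\bv/(uP)=\bar\lambda+\bar\gamma z+\bar\psi(z)z^2,
\]
which is real for real $u$.
The matrix $\bH_0$ contributes an average of equation~\eqref{eq:exp} over the frequencies, weighted by the spectrum of $\bv$.
Let $\lambda'$ be this average of $\lambda$; as $\bQ\succeq0$, we have $\delta^2<\lambda'\le\bar\lambda\le3$.
The Cauchy-Schwarz inequality and d) give $q\|\bv\|_\infty^2/P\le\beta(\delta+\lambda')$.
Hence $\bH-\bH_0$ contributes $O(\beta(\delta+\bar\lambda))$ to $f$ on $|z|\le\frac12$, and, by Cauchy's estimates, to $\bar\gamma$ and $\bar\psi$.
Using c) and equation~\eqref{eq:cases}, whose first case has $\psi=O(1)$ and $\lambda>\frac13$, we obtain
\begin{equation}\label{eq:avg}
\begin{gathered}
\delta/4-\bar\lambda/3\le\bar\gamma\le3\delta+4\bar\lambda,\\
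\bar\psi=\frac1{u(1-\tau u)}+O(\beta+\bar\lambda)\quad\text{on }|z|\le\tfrac12.
\end{gathered}
\end{equation}

Let $|z|\le z_0$ and $|u|\le1+\delta/48$.
If $\bar\lambda\ge\lambda_1$, then $|f|\ge\lambda_1/2$.
Otherwise, $\chi\triangleq1/(u\bar\psi)=1-\tau u+O(\beta+\lambda_1)$, and we consider
\[
F\triangleq\chi f=u+1/u-2+\bar\lambda\chi+\bar\gamma z\chi.
\]
The derivatives of $\chi$ and $z\chi$ in $u$ are close to $-\tau$ and $-(1-\tau)$.
Integrating them vertically from the real axis gives, for nonreal $u$ and some $A_1,A_2\in[\frac13,1]$,
\[
\frac{\im F}{\im u}=1-|u|^{-2}-A_1\bar\lambda-A_2\bar\gamma\le\frac\delta{24}-\frac\delta{12}.
\]
For real $u$, equation~\eqref{eq:avg} and $-\delta/48\le z\le z_0$ give $\bar\lambda+\bar\gamma z\ge\bar\lambda/2$, so $F\ge\delta^2/6$.
As $F'$ is bounded,
\[
|F|\ge\max\big(\delta|\im u|/24,\ \delta^2/6-O(|\im u|)\big)\ge c\delta^3.
\]
Thus $\|\bH(u)\bv\|_2\ge cP\delta^3$ for every $\bv$, which proves equation~\eqref{eq:res}.

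\emph{3) From zero messages:} Equations~\eqref{eq:elim} and~\eqref{eq:res} bound $(\bI-u\bB)^{-1}$ by $K^{O(1)}$.
By Cauchy's estimates, the norm $\sup_\ell(1+\delta/48)^\ell\|\bB^\ell\bxi\|_1$ is within a factor $K^{O(1)}$ of $\|\bxi\|_1$, and $\bB$ contracts it by $(1+\delta/48)^{-1}$.
By Lemma~\ref{lem:pert}, the $g_{ij}$ and $P_i/P$ of round $\ell$ are within $K^{O(1)}(3/4)^\ell$ of their limits.
After $O(\log K)$ rounds, the distance $E_\ell$ of the potentials from their fixed point, in this norm, therefore obeys
\[
E_\ell\le(1+\delta/96)^{-1}E_{\ell-1}+K^{O(1)}(3/4)^\ell\|\bh\|_1.
\]
In each earlier round, $\|\bxi\|_1+\|\bh\|_1$ grows by a bounded factor, as $\sum_j|g_{ij}|$ is bounded.
Hence $E_\ell\le K^{O(1)}(1+\delta/96)^{-\ell}\|\bh\|_1$, and the claim follows, since the means at the fixed point are exact~\cite{WF}.\hfill$\square$

From here on, $\beta$ is the constant of Lemma~\ref{lem:acc}.

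\subsection{Optimal Stencils of Every Order}

\begin{theorem}[The limit is attained]\label{thm:ub}
Every Gauss-Markov prior of order $p\ge1$ has a stencil, with $\sigma\le\frac12$ and independent of the observations, such that, for any fixed $I$ and $q$ and all large $K$, every model~\eqref{eq:J} has $T=O(K^p)$, and grid GaBP settles in $O(K^p\log K)$ rounds.
For this stencil, $T\asymp K^p$ in the white-noise model and, if $p\ge2$, in every model~\eqref{eq:J}.
\end{theorem}

\emph{Proof:} The friction $\gamma^\circ$ grows as $\omega^2$, whereas c) requires it to be as flat as $\lambda$.
We therefore match Taylor coefficients of both functions.

\emph{1) The family:} Take a smooth even probability density $G_0$, supported in $[-\frac1p,\frac1p]$, whose Fourier transform $\hat G_0$ is nonnegative, and define $G$ by $1-\hat G=(1-\hat G_0)^p$.
Then $G$ is smooth and supported in $[-1,1]$, $0\le\hat G(y)<1$ for $y\ne0$, and $1-\hat G(y)=c_py^{2p}+O(y^{2p+2})$, with $c_p>0$.
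Let $\kappa$ be a large multiple of $p$.
For parameters $\vartheta\triangleq(b_0,\dots,b_{p-1},U)$, where $U$ is an even polynomial of degree at most $2p$, set
\[
g_n\triangleq\begin{cases}
b_0,&|n|=1,\\
b_m,&|n|=m\kappa/p,\ 1\le m<p,\\
\frac1\kappa\big(\frac G\tau+U\big)\big(\frac n\kappa\big),&\text{other }|n|\le\kappa,
\end{cases}
\]
and $g_n\triangleq0$ for $|n|>\kappa$.
We confine $\vartheta$ to a ball of small radius $\varepsilon$ around $\vartheta^\circ\triangleq(-\tau,0,\dots,0)$.

\emph{2) Matching coefficients:} Let $\mathcal F_\kappa(\vartheta)\in\mathbb R^{2p+1}$ list the coefficients of $1,y^2,\dots,y^{2p-2}$ in $\gamma(y/\kappa)$, and of $1,y^2,\dots,y^{2p}$ in $\lambda(y/\kappa)$.
By equation~\eqref{eq:lg}, as $\kappa\to\infty$, $\mathcal F_\kappa$ converges uniformly on the ball to the map $\mathcal F_\infty$ that lists these coefficients for
\begin{align*}
\gamma_\infty&=1-2\sum_{m\ge0}s(b_m)^2-\sum_{m\ge1}\frac{4b_m^3(1-\cos\frac{my}p)}{(1-b_m^2)^2},\\
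\lambda_\infty&=1-2\sum_{m\ge0}s(b_m)+\sum_{m\ge1}\frac{2b_m(1-\cos\frac{my}p)}{1-b_m^2}\\
&\qquad-\hat G(y)/\tau-\textstyle\int_{-1}^1U(x)\cos(xy)\,\mathrm dx.
\end{align*}
At $\vartheta^\circ$, we have $\gamma_\infty=0$ and $\lambda_\infty=(1-\hat G)/\tau$, so $\mathcal F_\infty(\vartheta^\circ)=(0,\dots,0,c_p/\tau)$.

The map $\mathcal F_\infty$ is injective on the ball.
Indeed, the nonconstant coefficients of $\gamma_\infty$ determine the numbers $b_m^3/(1-b_m^2)^2$, $m\ge1$, through a Vandermonde system, and hence these $b_m$.
The constant one then determines $b_0$, and those of $\lambda_\infty$ determine the even moments of $U$ up to order $2p$, and hence $U$.
A continuous injective map of a ball has Brouwer degree $\pm1$ at the image of its center, and the degree is unchanged by small uniform perturbations of the map and the point~\cite{Lloyd}.
For every $\varepsilon$ and all large $\kappa$, the image of the ball under $\mathcal F_\kappa$ thus contains a neighborhood of $(0,\dots,0,c_p/\tau)$.

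Let $\alpha$ be the leading coefficient of $\Pi$, and set
\[
P\triangleq\frac{\tau\alpha K^{2p-1}}{c_p\kappa^{2p}},\qquad\delta^2\triangleq\frac{\min_{\mathbb R}\Pi}{4KP}.
\]
As $K\to\infty$, $\delta\to0$ and $\Pi(Ky/\kappa)/(KP)\to c_py^{2p}/\tau$ coefficientwise.
For all large $K$, some $\vartheta$ in the ball therefore gives
\begin{equation}\label{eq:match}
\begin{aligned}
\gamma(y/\kappa)&=\delta+o(1)\,y^{2p},\\
\lambda(y/\kappa)&=\Pi(Ky/\kappa)/(KP)+O(y^{2p+2}).
\end{aligned}
\end{equation}
Here and below, $o(1)$ is made small by taking $\varepsilon$ small, then $\kappa$ large, and then $K$ large.
The remainders follow from Taylor's theorem for the cosines in equation~\eqref{eq:lg}, since $\sum_n|g_n|^3(n/\kappa)^{2p}=o(1)$, and $\sum_n|g_n|$ is bounded independently of $\varepsilon$, $\kappa$ and $K$.

\emph{3) The prior is tuned:} We have $\|g-g^\circ\|_2=O(\varepsilon+\kappa^{-1/2})$, which gives a) and $\sigma\le\frac12$.
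By Poisson summation, uniformly on $|\omega|\le\pi$, $\lambda=\lambda^\circ-\hat G(\kappa\omega)/\tau+o(1)$, while $\gamma=\gamma^\circ+o(1)$.
As $\hat G(\kappa\omega)$ concentrates at $\omega=0$, where $\lambda^\circ=1/\tau$ and $\gamma^\circ=0$,
\begin{equation}\label{eq:glob}
(\lambda,\gamma)=(1-\hat G(\kappa\omega))\,(\lambda^\circ,\gamma^\circ)+o(1),
\end{equation}
which gives b).

Since $\Pi(Ky/\kappa)/(KP)\ge cy^{2p}$, equation~\eqref{eq:match} yields a $y_0>0$, depending only on $\Pi$ and $G$, such that, for $|\kappa\omega|\le y_0$, $\lambda$ is within a factor $2$ of $\Pi(K\omega)/(KP)$ and $\gamma=\delta+o(1)\lambda$.
This gives c) at these frequencies.
At the others, equation~\eqref{eq:glob} gives $\lambda\ge c$ and $-o(1)\le\gamma\le2\lambda+o(1)$, and thus c) again.

Now fix $\varepsilon$ and $\kappa$.
The same estimates show that $1/\tilde f_k=KP\lambda(\omega_k)$ is uniformly comparable to $\Pi(2\pi k)$, and converges to it for each $k$, so the priors form a stencil.
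As $\delta\asymp K^{-p}$, the left side of d) is $O(q\sum_k1/(K^p+k^{2p}))\to0$.
Lemma~\ref{lem:acc} gives the upper bounds, and Theorem~\ref{thm:lb} the lower ones.\hfill$\square$

\emph{Remark:} Theorem~\ref{thm:ub} places no condition on the channel, and so covers models on which the pairwise functional GaBP of~\cite{RA} fails.
If three functions are observed once, through their sum at one instant, with $C(0)/\eta^2=3$, the observed modes form a circulant model with $J_0=4$ and $J_1=3$, for which equation~\eqref{eq:fp} has no solution.
For $p=1$, the theorem also shows that the linear bound of~\cite{RA} can be met for every channel, up to a logarithm.

\section{Example: Estimation of Bandlimited Waveforms}\label{sec:ex}
Consider a periodic version of the uplink of~\cite{RA}, in which $I$ waveforms, with $f_k=0$ for $|k|>k_0$, are observed at finitely many instants.
For $K>2k_0+1$, their sampled covariance is singular, and the usual remedy is to add white jitter of a small variance $\epsilon$.
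We instead add autoregressive jitter, whose adjacent samples have a correlation close to $1-\sqrt2$,
\begin{equation}\label{eq:jit}
\tilde f_k\triangleq f_k+\frac\epsilon K\,\frac{1-\tau_K^2}{1+2\tau_K\cos\omega_k+\tau_K^2}.
\end{equation}
Here, $\tau_K\in(0,1)$ solves $2\tau_K^2/(1-\tau_K)^2=1-\delta$, with $\delta\triangleq\frac12\sqrt{\epsilon/K}$, so $\tau_K\to\tau$ and the added variance tends to $\epsilon$.

\begin{theorem}[Sublinear rounds]\label{thm:jit}
\textup{1)} Let the prior be bandlimited, with $C(0)\le1$, and fix $\epsilon\in(0,1]$ with $3q\epsilon\le\beta$.
For all large $K$, the grid prior~\eqref{eq:jit} has $T=O(\sqrt{K/\epsilon})$, with an absolute constant, in every model~\eqref{eq:J}, and, for fixed $I$, grid GaBP settles in $O(\sqrt K\log K)$ rounds.
\textup{2)} In the white-noise model, for any continuous $C$, any fixed $0<\epsilon\le\frac12\max_kf_k$ and all large odd $K$, every grid prior with $\sum_k|\tilde f_k-f_k|\le\epsilon$ has $T\ge c\sqrt{K/\epsilon}$, where $c$ depends only on $\eta$ and $\max_kf_k$.
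\textup{3)} Every infinite set of grid sizes contains a sequence $K_1<K_2<\cdots$ for which some continuous stationary covariance has the following property: for any fixed $I$ and $q$ and all large $m$, grid GaBP with the exact grid prior on $K_m$ points settles in $\sqrt{K_m}\log^2K_m$ rounds.
\end{theorem}

\emph{Proof:} For 1), we allow, for later use, any even nonnegative spectrum of total mass at most $K^{-2}$ to be added to equation~\eqref{eq:jit}.
Constants in $O(1/K)$ may depend on $k_0$ and $\epsilon$.
The jitter alone corresponds to $P=1/\epsilon$ and $g_{\pm1}=-\tau_K$.
The eigenvalues of $\bL$ differ from those of its precision by $O(1)$ for $|k|\le k_0$ and by $O(1/K)$ otherwise, so all entries differ by $O(1/K)$.
Eliminating $g$ from equation~\eqref{eq:fp} leaves
\[
\Lambda_0=P+\tfrac12\textstyle\sum_n\big(\sqrt{P^2+4\Lambda_n^2}-P\big),
\]
whose right side is $\sqrt{P^2+4\Lambda_1^2}+O(1/K)$ near $P=1/\epsilon$.
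By the intermediate value theorem, there is a solution $P=1/\epsilon+O(1/K)$, with $g_{\pm1}=-\tau_K+O(1/K)$ and all other $g_n=O(1/K)$.
This gives a) of Definition~\ref{def:tuned}, a bounded $\sum_n|g_n|$ and, by equation~\eqref{eq:lg},
\[
\gamma(\omega)=\delta+(\tau+o(1))(1-\cos\omega)+O(1/K).
\]
For $|k|>k_0$, we have $\lambda=\lambda^\circ+o(1)$, and, for $|k|\le k_0$, we have $(1-o(1))\epsilon/K\le\lambda\le\lambda^\circ+o(1)$.
As $1/K=o(\delta)$, b) and c) follow.
The left side of d) is at most $q\epsilon\,(1/\tau+(2k_0+1)/(K\delta)+o(1))$, which is below $\beta$ for large $K$, so Lemma~\ref{lem:acc} applies.

For 2), there are at least $K/3$ grid frequencies with $|k|\ge K/4$, and, for large $K$, their $\tilde f_k$ sum to at most $2\epsilon$.
The Cauchy-Schwarz inequality gives $\tr\bL=\frac1K\sum_k1/\tilde f_k\ge K/(18\epsilon)$.
As $\max_k\tilde f_k\ge\frac12\max_kf_k$, equation~\eqref{eq:lb} proves the claim.

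For 3), start from the constant covariance $C_0\triangleq\frac12$, with $\epsilon_1\triangleq\frac1{16}$ and $K_0\triangleq1$.
Given the bandlimited $C_{m-1}$ and $\epsilon_m$, choose $K_m\ge2K_{m-1}$ in the prescribed set so large that the jitter in equation~\eqref{eq:jit} has variance at most $2\epsilon_m$, and that 1) gives settling in $\sqrt{K_m}\log^2K_m$ rounds for all $I\le m$, all $q\le\beta/(3\epsilon_m)$ and every allowed added spectrum.
Let $C_m$ have the spectrum~\eqref{eq:jit}, with the mass at $k=K_m/2$, if any, split equally between $\pm K_m/2$, and set $\epsilon_{m+1}\triangleq K_m^{-2}/4$.
The steps after $m$ add a total variance of at most $K_m^{-2}$, so $C_m$ converges uniformly to a continuous covariance $C$ with $C(0)\le1$.
On $K_m$ points, these later steps alias to an allowed added spectrum, so the exact grid prior of $C$ is among those covered by the choice of $K_m$.\hfill$\square$

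\emph{Remark:} Exact grid priors satisfy the hypothesis of 2) for every small $\epsilon$ once $K$ is large.
In the white-noise model, they thus have $T/\sqrt K\to\infty$ along odd $K$, whatever the continuous stationary covariance.
The prior in 3) has $T=O(\sqrt{K_m/\epsilon_m})$, with $K_m$ chosen after $\epsilon_m$, so the exponent $\frac12$ cannot be raised.

\section{Conclusion}
For stationary grid priors on the circle, undamped parallel GaBP can gain a square root over diffusion, and, under the hypotheses of Theorem~\ref{thm:lb}, no more.
The optimal relaxation time is then of order $K^p$ for stencils of order $p$, whereas a dense exact prior can settle in $K^{1/2+o(1)}$ rounds along a sequence of grids.
We have not treated nonstationary stencils, serial schedules or domains with a boundary, and do not know whether the margin on $\sigma$ is needed for point observations.

\begin{thebibliography}{99}
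\bibitem{WF} Y. Weiss and W. T. Freeman, ``Correctness of belief propagation in Gaussian graphical models of arbitrary topology,'' \emph{Neural Comput.}, vol.~13, no.~10, 2001.
\bibitem{MJW} D. M. Malioutov, J. K. Johnson, and A. S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~2031--2064, 2006.
\bibitem{RA} K. R. R. Ranasinghe and G. T. F. de Abreu, ``Functional factor graphs and the functional sum-product algorithm,'' arXiv:2611.34460, 2026.
\bibitem{JBD} J. K. Johnson, D. Bickson, and D. Dolev, ``Fixing convergence of Gaussian belief propagation,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{RuT} N. Ruozzi and S. Tatikonda, ``Message-passing algorithms for quadratic minimization,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.
\bibitem{ReT} P. Rebeschini and S. Tatikonda, ``Accelerated consensus via min-sum splitting,'' in \emph{Proc. NeurIPS}, 2017.
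\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, no.~5, 1964.
\bibitem{Nesterov} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, 1983.
\bibitem{MVR} C. C. Moallemi and B. Van Roy, ``Consensus propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~11, 2006.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{BBG} R. Berthier, F. Bach, and P. Gaillard, ``Accelerated gossip in networks of given dimension using Jacobi polynomial iterations,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, no.~1, 2020.
\bibitem{ASS} Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, ``On lower and upper bounds for smooth and strongly convex optimization problems,'' arXiv:1503.06833, 2015.
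\bibitem{CH} B. Cseke and T. Heskes, ``Properties of Bethe free energies and message passing in Gaussian models,'' \emph{J. Artif. Intell. Res.}, vol.~41, 2011.
\bibitem{Wat} Y. Watanabe, ``Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points,'' arXiv:2611.29381, 2026.
\bibitem{WaF} Y. Watanabe and K. Fukumizu, ``Graph zeta function in the Bethe free energy and loopy belief propagation,'' in \emph{Proc. NeurIPS}, 2009.
\bibitem{Lloyd} N. G. Lloyd, \emph{Degree Theory}. Cambridge Univ. Press, 1978.
\end{thebibliography}
\end{document}
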